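\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,braket,hyperref}

\newcommand{\PRLsec}[1]{\emph{#1---}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Expressible but untrainable neural quantum states, assuming noisy parities are hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural quantum state is useful only if its parameters can be found. We show, under a cryptographic assumption, that finding them can be intractable even when a small network exists and the ground state is exactly known. We construct disordered two-dimensional Hamiltonians on $N$ qubits, with commuting four-body terms and unit gap, whose ground states are prepared by three layers of controlled-$Z$ gates and single-qubit rotations. With high probability over the disorder, the ground state is approximated to inverse-polynomial infidelity by a function whose logarithm has Walsh complexity at most $N$, by a restricted Boltzmann machine with at most $N$ hidden units, and by a depth-$3$ $\tanh$ network of width $2N$. Suppose that random sparse parity equations with low noise are hard for quantum computers. Then no polynomial-time algorithm, given the Hamiltonian and the preparing circuit, finds a computational-basis network of any architecture with non-negligible fidelity. Nor does it come within $N^{1-\varepsilon}$ of the ground energy with a network that it can sample. For a variant with $O(\log^2N)$-body interactions, this remains true when the algorithm may choose any product basis. Small Walsh complexity of a wavefunction makes quantum training from its preparing circuit efficient. Under our assumption, small Walsh complexity of its logarithm does not.
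\end{abstract}

\maketitle

Neural quantum states (NQS) turn the search for a ground state into the training of a network that outputs its coefficients~\cite{CarleoTroyer}. When such a calculation fails, either no small network represents the state, or one exists and was not found.

Wang~\cite{Wang} studied the first possibility through the \emph{Walsh complexity} of the rescaled wavefunction $f=2^{N/2}\psi$,
\begin{equation}
\|f\|_W=\sum_{S\subseteq[N]}|\widehat f(S)|,\qquad
\widehat f(S)=\Ex_x\,f(x)\chi_S(x),
\end{equation}
where $x\in\{0,1\}^N$ is uniform and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. That work ends by asking when expressibility of this spectral kind leads to scalable optimization. Paul \emph{et al.}~\cite{Walshness} have since tied the Walsh spectra of $\psi$ and $\log\psi$ to representability by feed-forward networks and restricted Boltzmann machines (RBMs). They also found numerically that a good local basis eases training.

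Compact ground states can of course be hard to find, as for classical spin glasses~\cite{Barahona} and for matrix product ground states with a small gap~\cite{Schuch}. There the physical problem is itself hard. Hardness of optimizing a prescribed ansatz~\cite{Bittel} leaves open that another ansatz would succeed. Lower bounds for learning from data~\cite{HKP,Zhao,Kumar} hide the state from the learner, whereas a variational algorithm reads the Hamiltonian. The rotated cluster states of Gao and Duan~\cite{GaoDuan} concern the absence of a small network.

Closest to our question is the work of Yang \emph{et al.}~\cite{Yang}. They proposed that long-range conditional correlations can obstruct the training of representable states, and gave numerical evidence in rotated cluster chains (see also Ref.~\cite{Kozic}). For gapped chains, however, such a failure belongs to the optimizer, because a matrix product state can be found efficiently and converted into a network~\cite{LVV,Sharir}.

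We ask whether passing to a neural representation can make an easy problem hard for \emph{every} optimizer and \emph{every} architecture. Assuming that noisy parity equations are hard to solve, it can. Our example is a planar graph state with tilted spins on some boundaries. Its energy, its preparing circuit and its entire Walsh spectrum are known in closed form. It is approximated by a small RBM, and by the depth-$3$, width-$2N$ $\tanh$ architecture used in Ref.~\cite{Wang}. Yet an algorithm that can prepare the state at will cannot find any network for it in the computational basis.

The reason is that a network for this state amounts to a decoder for a random linear code. A very shallow decoder exists, but it is hard to find. This use of a trapdoor follows the logic of Kearns and Valiant~\cite{KearnsValiant}, which Degwekar \emph{et al.}~\cite{DNV} applied to codes in robust classification. Our planar layout is a randomized encoding in the sense of Applebaum, Ishai and Kushilevitz~\cite{AIK}, and Fourier-transformed superpositions of noisy codewords go back to Regev~\cite{Regev}.

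\PRLsec{A solvable model and its Walsh spectrum}
Fix constants $0<2\alpha<\beta<1/2$, and set
\begin{equation}
m=\lceil n^{3/2-\alpha}\rceil,\qquad \eta=n^{-\beta}.
\label{eq:params}
\end{equation}
Let $A\in\F^{m\times n}$ have independent rows, each uniform among the vectors with three ones.

A \emph{tile} is an $m\times n$ array of cells. Cell $(a,i)$ holds two \emph{source} bits $p_{ai},q_{ai}$ and the \emph{check} bits
\begin{equation}
\begin{aligned}
z^{\rm v}_{ai}&=p_{ai}+p_{a-1,i}\qquad(a\ge2),\\
z^{\rm h}_{ai}&=q_{ai}+q_{a,i-1}+A_{ai}\,p_{ai},
\end{aligned}
\label{eq:checks}
\end{equation}
with arithmetic mod $2$ and $q_{a0}=0$. We abbreviate this as $z=Mu$, where $u=(p,q)$. We name the boundary sources $s_i\equiv p_{1i}$ and $e_a\equiv q_{an}$. Let $\mu$ be the product distribution in which $\Pr[e_a=1]=\eta$ and all other sources are uniform.

Place a qubit on each bit, and join each check to the sources that appear in it. The graph is bipartite with degree at most three, and $A$ decides only whether one bond in each cell is present. The Hamiltonian is $H=\sum_j(1-G_j)/2$, with
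\begin{equation}
G_j=(1-2\eta_j)X_j+2\sqrt{\eta_j(1-\eta_j)}\;Z_j\prod_{l\sim j}X_l .
\label{eq:H}
\end{equation}
Here $\eta_j=\eta$ on the sites $e_a$, and $\eta_j=1/2$ on the other sites of the tile.

Each $G_j$ is obtained from a single-site involution by conjugating with controlled-$Z$ gates on all bonds and then with Hadamard gates $\mathsf H$ on all sites. The terms of $H$ are therefore commuting projectors on at most four qubits, the ground energy is $0$, and the gap is $1$. The controlled-$Z$ gates fit into three layers, and the unique ground state is
\begin{equation}
\ket\psi=\sum_u\sqrt{\mu(u)}\;\mathsf H^{\otimes k}\ket u\otimes\ket{Mu},
\label{eq:state}
\end{equation}
where $k$ is the number of sources. Its Walsh coefficient at the mode with indicator vector $(u,v)$ is proportional to $\sqrt{\mu(u)}\,(-1)^{v\cdot Mu}$.

Our ensemble consists of many such tiles. Fix $0<\varepsilon<1$, and take an $L\times L$ array of cells with $N=4L^2$ qubits. Put
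\begin{equation}
n=\lfloor N^{\varepsilon/6}\rfloor,\qquad J=\lceil4N^{1-\varepsilon}\rceil,
\end{equation}
and lay out $J$ disjoint tiles with independent matrices $A$. They fit for large $N$, since $m=o(L)$ and $Jmn=o(N)$. Every remaining qubit is \emph{idle}: it is an isolated source with $\eta_j=0$, in the state $\ket+$. The whole ground state again has the form~\eqref{eq:state}.

For a nonzero function $g$ on configurations we write
\begin{equation}
F(\psi,g)=\frac{|\braket{\psi|g}|^2}{\braket{g|g}},\qquad
\mathcal E(g)=\frac{\braket{g|H|g}}{\braket{g|g}} .
\end{equation}
A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\PRLsec{Expressibility from short parity checks}
An RBM is a function proportional to $e^{a\cdot x}\prod_j2\cosh(b_j+W_j\cdot x)$, with complex parameters and one factor per hidden unit. For additive networks we count depth as in Ref.~\cite{Wang}, so $D=3$ means two hidden layers and a linear readout.

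\textbf{Theorem 1 (expressibility).}
Fix $c>0$. Except with negligible probability over the ensemble, the following hold.
\begin{itemize}
\item[(a)] Some $K:\{0,1\}^N\to\mathbb C$ with at most $N$ Walsh modes and $\|K\|_W\le N$ satisfies $F(\psi,e^K)\ge1-N^{-c}$.
\item[(b)] The function $e^K$ is an RBM with at most $N$ hidden units.
\item[(c)] Some $\tanh$ network of depth $3$, width at most $2N$ and polynomially bounded weights also has fidelity at least $1-N^{-c}$.
\end{itemize}

This theorem is unconditional. Since $\|H\|\le N$, these networks have energy at most $N^{1-c}$. All proofs are in the Appendix.

To see the mechanism, note that the checks of a tile determine, by linear operations, the noisy codeword
\begin{equation}
y=As+e .
\end{equation}
The sources are linear in $s$ and $z$, say $u=Bs+Cz$. Write a configuration as $x=(d,z)$, with $d$ on the source qubits. Every decoder $y\mapsto\hat s$ then defines a wavefunction
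\begin{equation}
g(d,z)=(-1)^{d\cdot(B\hat s+Cz)}
\Big(\frac{\eta}{1-\eta}\Big)^{|y+A\hat s|/2},
\label{eq:g}
\end{equation}
where $|\cdot|$ is Hamming weight. Its fidelity is exactly the probability that $\hat s=s$.

In the range~\eqref{eq:params}, each unit vector of $\F^n$ is a sum of $o(1/\eta)$ rows of $A$ in many disjoint ways. The corresponding parities of $y$ are reliable, independent votes for a bit of $s$, and a majority of constantly many votes suffices. Thus $\log g$ is a sum of terms that each depend on $O(1)$ parities of the spins.

\PRLsec{Hardness of training}
A \emph{coefficient model} is a Boolean circuit that outputs the real and imaginary parts of a nonzero, unnormalized function $g(x)$. Any architecture evaluated classically at finite precision is of this kind. A \emph{trainer} is a polynomial-time classical or quantum algorithm that receives $H$ and the circuit preparing $\psi$, and outputs a coefficient model of any polynomial size.

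A \emph{sampling trainer} also outputs a configuration. Given $H$ and $g$, the law of this configuration must be within total variation distance $1/4$ of $|g|^2/\braket{g|g}$. Variational Monte Carlo relies on such samples to estimate its energy.

\textbf{Assumption (sparse noisy parities).}
For some constants $0<2\alpha<\beta<1/2$, no polynomial-time quantum algorithm recovers $s$ from $(A,As+e)$ with non-negligible probability. Here $A$ is as above, $s$ is uniform, and the bits of $e$ independently equal $1$ with probability $\eta$.

This is a low-noise form of the sparse learning-parity-with-noise problem~\cite{Alekhnovich}. Applebaum, Barak and Wigderson~\cite{ABW} based public-key encryption on its classical hardness at $\alpha=0.1$, $\beta=0.2$, using short dependencies among the rows~\cite{FKO} as the secret key. That point lies on the edge of our range. We need slightly more equations or less noise, for example $\alpha=0.09$, $\beta=0.2$, so our assumption is somewhat stronger. We know of no polynomial-time attack in this range.

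\textbf{Theorem 2 (hardness of training).}
Suppose the Assumption holds, and build the ensemble with its $\alpha,\beta$.
\begin{itemize}
\item[(a)] For every trainer and every $c>0$, the probability that $F(\psi,g)\ge N^{-c}$ is negligible.
\item[(b)] For every sampling trainer, the probability that $\mathcal E(g)<N^{1-\varepsilon}$ is negligible.
\end{itemize}

The probabilities are over the ensemble and the trainer. Our reductions are classical, so classical hardness suffices to rule out classical trainers. Appendix~\ref{app:dense} gives a version under the more familiar assumption of dense equations with noise of order $n^{-1/2}$, with a depth-$5$ network in place of those in Theorem~1.

The proof runs Eq.~\eqref{eq:g} backwards. For typical $z$, the function $d\mapsto\psi(d,z)$ is essentially one Walsh character, whose label is $u$. A model with appreciable fidelity has a heavy Walsh mode at that label. We locate this mode by querying the model, without any bound on its dynamic range.

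Theorem~2 also covers warm starts. Replace $\eta$ by $\eta'\in[0,\eta]$ in Eq.~\eqref{eq:H}. The gap stays equal to $1$, and each term changes by only $O(\sqrt\eta)\to0$. At $\eta'=0$ the ground state is a stabilizer state, whose coefficients follow from Gaussian elimination. For every $\eta'>0$ the same decoder works, and only one number changes in Eq.~\eqref{eq:g}. Still, no trainer can continue the solved point to $\eta'=\eta$.

\PRLsec{Freedom of basis}
The ground state above is easy to write down in the $X$ basis. One might therefore hope that optimizing the local basis, as in Ref.~\cite{Walshness}, always restores trainability. This fails once interactions of polylogarithmic weight are allowed.

\textbf{Theorem 3 (every product basis).}
For every $0<\varepsilon<1$ there is an efficiently samplable ensemble of two-dimensional Hamiltonians with the following properties. Each is a sum of commuting projectors on $O(\log^2N)$ nearby qubits, with ground energy $0$, gap $1$, and a unique ground state prepared by an explicit polynomial-size circuit. The conclusions of Theorem~1 hold in the computational basis. Under the Assumption, the conclusions of Theorem~2 hold even if the trainer chooses a basis for each qubit and gives $g$ and its sample in that product basis.

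\PRLsec{Discussion}
The logarithm in Theorem~1(a) is essential. For the wavefunction itself, a standard Fourier-sampling argument~\cite{KM,BshoutyJackson} gives the opposite conclusion. Write $\|f\|_2^2=\Ex_x|f(x)|^2$.

\textbf{Proposition.}
Suppose a polynomial-size circuit preparing $\psi$ is given, and some $h$ satisfies $\|h\|_W\le W$ and $\|f-h\|_2\le\delta$. Then in time $\mathrm{poly}(N,W,1/\delta)$ a quantum algorithm outputs, with probability at least $2/3$, a Walsh expansion $g$ with $\|f-g\|_2\le3\delta$.

The distinction between additive and multiplicative models in Ref.~\cite{Wang} thus has an algorithmic side. Given the preparing circuit, a short sum of Walsh characters can be found. Under the Assumption, the exponential of a short sum in general cannot.

The energy bound is close to the strongest possible in the plane. For any planar state of this constant-depth form, one can delete the gates between patches of $\log N$ spins and tabulate each patch. This reaches energy $O(N/\sqrt{\log N})$.

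Our results have three limitations. First, the hardness is conditional, and an unconditional version would separate $\mathsf P$ from $\mathsf{PSPACE}$. Second, the ensemble is engineered and most of its spins are idle. Idle spins are what bring the additive width below $2N$; a single tile needs linearly many RBM units, but our additive network for it has polynomial width. Third, we do not obtain Theorem~3 with interactions of bounded weight. It would be interesting to know whether the same obstruction occurs in translation-invariant models.

\appendix

\section{Lemma: Decoders and coefficient models}

\textbf{Lemma 1.} \textit{(Planar encoding)}
In one tile, $u\mapsto(s,Mu)$ is a linear bijection, whose inverse we write as $u=Bs+Cz$. There is an explicit linear map $z\mapsto y(z)$ with $y(Mu)=As+e$. For $u\sim\mu$, conditioned on $(s,e)$, the vector $Mu$ is uniform on $\{z:y(z)=As+e\}$.

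\textit{Proof.}
Let $V_{ai}=\sum_{b=2}^az^{\rm v}_{bi}$. Telescoping Eq.~\eqref{eq:checks} gives
\begin{equation}
p_{ai}=s_i+V_{ai},\qquad
q_{ai}=\sum_{j\le i}(z^{\rm h}_{aj}+A_{aj}p_{aj}).
\end{equation}
The map is therefore injective. It is bijective because there are $2mn$ sources and $2mn-n$ checks. Setting $i=n$ gives $y=As+e$ for
\begin{equation}
y_a(z)=\sum_{j=1}^n(z^{\rm h}_{aj}+A_{aj}V_{aj}).
\end{equation}
Finally, $\mu(u)$ depends only on $e=y(z)+As$, which gives uniformity. \hfill$\square$

In particular, anyone given $(A,As+e)$ can sample a correctly distributed $z$ without knowing $s$.

\textbf{Lemma 2.} \textit{(Decoding and fidelity)}
Let $\psi$ have the form~\eqref{eq:state}. Let $\hat u$ be any map, not necessarily efficient, with $M\hat u(z)=z$ for all $z$. Put $\delta=\Pr_{u\sim\mu}[\hat u(Mu)\ne u]$.
\begin{itemize}
\item[(1)] The function $\sqrt{\mu(\hat u(z))}\,(-1)^{d\cdot\hat u(z)}$ has fidelity $1-\delta$ with $\psi$.
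\item[(2)] Let $g$ be a coefficient model with $F(\psi,g)\ge F_0\ge4\delta$ and $F_0>0$. Given $g$, $F_0$ and $z=Mu$ for $u\sim\mu$, a classical algorithm outputs $u$ with probability $\Omega(F_0^4)$. Its running time is polynomial in $k$, $1/F_0$ and the size of $g$.
\end{itemize}

We use the Goldreich--Levin theorem~\cite{GL,KM}. Given query access to a Boolean function on $k$ bits and a number $\theta>0$, one can compute in time $\mathrm{poly}(k,1/\theta)$ a list of $O(\theta^{-2})$ modes. With probability at least $1/2$, the list contains every mode whose Walsh coefficient has modulus at least $\theta$.

\textit{Proof.}
\emph{(1)} The vectors $\mathsf H^{\otimes k}\ket u\otimes\ket{Mu}$ are orthonormal. Let $\psi_0$ be the part of the sum~\eqref{eq:state} over $\mathcal U=\{u:\hat u(Mu)=u\}$. It is an orthogonal projection of $\psi$, with squared norm $1-\delta$. Its coefficients are $2^{-k/2}$ times the stated function.

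\emph{(2) A heavy mode.}
Write $g_z(d)=g(d,z)$ and $\nu_z^2=\sum_d|g_z(d)|^2$. Define $\gamma(u)\in[0,1]$ by
\begin{equation}
\gamma(u)\,\nu_{Mu}=2^{-k/2}\Big|\sum_d(-1)^{d\cdot u}g_{Mu}(d)\Big|,
\end{equation}
with $\gamma(u)=0$ if $\nu_{Mu}=0$. We have $\|\psi-\psi_0\|=\sqrt\delta\le\sqrt{F_0}/2$, and $M$ is injective on $\mathcal U$. Cauchy--Schwarz therefore gives
\begin{equation}
\frac{\sqrt{F_0}}2\le\sum_{u\in\mathcal U}
\frac{\sqrt{\mu(u)}\,\gamma(u)\,\nu_{Mu}}{\sqrt{\braket{g|g}}}
\le\big(\Ex_\mu\gamma^2\big)^{1/2}.
\end{equation}
Hence $\gamma(u)\ge\gamma_0\equiv\sqrt{F_0/8}$ with probability at least $F_0/8$. Fix such a $u$ and put $z=Mu$.

\emph{Removing the dynamic range.}
For the analysis only, scale $g_z$ so that $\Ex_d|g_z|^2=1$. Then $|\widehat{g_z}(u)|\ge\gamma_0$. Among the positive and negative parts of $\mathrm{Re}\,g_z$ and $\mathrm{Im}\,g_z$, one function $h\ge0$ has $|\widehat h(u)|\ge\gamma_0/4$.

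Let $c(\tau)$ be the Walsh coefficient at $u$ of the indicator of $\{h>\tau\}$. Then
\begin{equation}
\widehat h(u)=\int_0^\infty c(\tau)\,d\tau,\qquad
|c(\tau)|\le\Pr[h>\tau]\le\tau^{-2}.
\end{equation}
The range $\tau>8/\gamma_0$ contributes at most $\gamma_0/8$. So some $\tau$ has $|c(\tau)|\ge2\theta$, where $\theta=\gamma_0^2/128$.

Let $t$ be the least value with $\Pr[\tau<h\le t]\ge\theta$. It exists because $\Pr[h>\tau]\ge2\theta$. A uniformly random $d'$ satisfies $\tau<h(d')\le t$ with probability at least $\theta$. In that case $\{h\ge h(d')\}$ differs from $\{h>\tau\}$ on a set of measure at most $\theta$. Its indicator then has a coefficient of modulus at least $\theta$ at $u$.

\emph{The algorithm.}
Guess $h$ among the four choices and draw $d'$. Run Goldreich--Levin on the indicator of $\{h\ge h(d')\}$, which does not depend on the scale of $g_z$. Output a random member of the list. The success probability is $\Omega(F_0\,\theta^3)=\Omega(F_0^4)$. \hfill$\square$

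Taking $\hat u(z)=B\hat s(y(z))+Cz$ in part (1) gives Eq.~\eqref{eq:g} up to a constant factor.

\section{Lemma: Short votes in random equations}

We use the hypergraph Moore bound~\cite{GKM,HKM} in the following form. There is a constant $C_0$ such that, for fixed $0<\zeta<1$ and large $n$, any list of at least $n^{(3-\zeta)/2}(\log n)^{C_0}$ weight-three vectors in $\F^n$ has a nonempty sublist of at most $C_0n^\zeta\log n$ vectors with sum zero. Lists with a repeated vector satisfy this trivially.

\textbf{Lemma 3.} \textit{(Majority decoder)}
Let $\kappa=(\beta-2\alpha)/4$. Except with probability $\exp(-n^{\Omega(1)})$, the matrix $A$ is \emph{good} in the following sense. For every odd $R\le n^{\kappa/3}$ there is a decoder in which each $\hat s_i$ is a majority of $R$ parities of $y$, and
\begin{equation}
\Pr_{s,e}[\hat s\ne s]\le n\,(2n^{-\kappa/2})^R.
\label{eq:err}
\end{equation}

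\textit{Proof.}
Put $\zeta=2\alpha+2\kappa$, $w_0=C_0n^\zeta\log n$, and $m_0=\lceil n^{3/2-\alpha-\kappa}(\log n)^{C_0}\rceil$. Draw $6m_0+1$ independent rows. Call a row isolated if it belongs to no zero-sum sublist of size at most $w_0$. The Moore bound, applied to the isolated rows, shows that there are fewer than $m_0$ of them.

By exchangeability, the last row is isolated with probability at most $1/6$. Otherwise it is a sum of at most $w_0$ of the other rows. The distribution is invariant under permutations of $[n]$. Hence each \emph{fixed} weight-three vector is a sum of at most $w_0$ rows from a batch of $6m_0$, with probability at least $5/6$.

For distinct $i,j_1,j_2,j_3,j_4$, the triples $\{i,j_1,j_2\}$, $\{j_1,j_3,j_4\}$ and $\{j_2,j_3,j_4\}$ sum to the $i$th unit vector. With probability at least $1/2$, that unit vector is therefore a sum of at most $3w_0\le n^{\beta-\kappa}$ rows of the batch.

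For large $n$, the rows of $A$ contain at least $n^{\kappa/2}$ disjoint batches. Apply a Chernoff bound and a union bound over $i$. Except with probability $\exp(-n^{\Omega(1)})$, every $i$ has at least $n^{\kappa/3}$ disjoint row sets $I_{i1},I_{i2},\dots$ that have size at most $n^{\beta-\kappa}$ and sum to the $i$th unit vector. The vote
\begin{equation}
\sum_{a\in I_{il}}y_a=s_i+\sum_{a\in I_{il}}e_a
\end{equation}
is wrong with probability at most $\eta|I_{il}|\le n^{-\kappa}$, independently for different $l$. A majority of $R$ votes is wrong with probability at most $2^Rn^{-\kappa R/2}$. Summing over $i$ gives Eq.~\eqref{eq:err}. \hfill$\square$

\section{Lemma: From Walsh modes to networks}

\textbf{Lemma 4.} \textit{(Network realizations)}
Let $g=e^K$ with $K=i\pi P-E$, where $P$ and $E$ are sums of $T\le N$ terms in total. Suppose the terms of $P$ take values in $\{0,1\}$ and those of $E$ in $[0,\ln N]$. Suppose each term is a function of $O(1)$ parities, which together involve at most $\Lambda$ spins.
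\begin{itemize}
\item[(1)] $K$ has $O(T)$ Walsh modes, and $\|K\|_W=O(T\log N)$.
\item[(2)] $g$ is an RBM with $O(T)$ hidden units.
\item[(3)] A depth-$3$ $\tanh$ network of width $O(T\Lambda)$ with polynomially bounded weights computes $e^{-2N}g$, with pointwise relative error $O(e^{-2N})$.
\end{itemize}

\textit{Proof.}
\emph{(1)} A function of $r$ parities is a combination of their $2^r$ products, with coefficients bounded by its maximum modulus. Sum over the terms.

\emph{(2)} The function $g$ is a product of factors $e^{\xi\chi_S}=\cosh\xi+\chi_S\sinh\xi$. Write $\chi_S=e^{i\varphi}$ with $\varphi=\pi\sum_{j\in S}x_j$. If $\sinh\xi$ or $\cosh\xi$ vanishes, the factor is a constant or a visible bias. Otherwise choose $b$ with $e^{2b}=\tanh\xi$. Then
\begin{equation}
e^{\xi\chi_S}=e^{b+i\varphi/2}\cosh\xi\cdot2\cosh(b+i\varphi/2),
\end{equation}
which is one hidden unit and a visible bias.

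\emph{(3)} Let $\Gamma=N^2$ and $|x_S|=\sum_{j\in S}x_j$. Up to an error $O(Ne^{-\Gamma})$,
\begin{equation}
\chi_S=1+\sum_{j=1}^{|S|}(-1)^j\big[1+\tanh\big(\Gamma(|x_S|-j+\tfrac12)\big)\big].
\end{equation}
A first layer of $O(T\Lambda)$ neurons thus supplies $P$ and $E$ as affine combinations, with error $\mathrm{poly}(N)e^{-\Gamma}$. The second layer and the readout compute
\begin{multline}
\frac12\sum_{j=0}^T(-1)^j\Big[\tanh\big(\Gamma(P-j+\tfrac12)\big)\\
-\tanh\big(\Gamma(P-j)+N+\tfrac12E\big)\Big].
\label{eq:readout}
\end{multline}
For large $N$ we have $N+E/2\le\Gamma/2$, so every bracket with $j\ne P$ is $O(e^{-\Gamma})$. The term $j=P$ contributes
\begin{equation}
(-1)^P\frac{e^{-2N-E}}{1+e^{-2N-E}}+O(e^{-\Gamma}).
\end{equation}
Since $\tanh$ is $1$-Lipschitz, the first-layer errors add only $\mathrm{poly}(N)e^{-\Gamma}$. The claim follows from $e^{-N\ln N}\le|g|\le1$. \hfill$\square$

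\section{Theorems: Expressibility and hardness for the planar model}

\textit{Proof of Theorem 1.}
All tiles are good except with negligible probability. Choose an odd constant $R$ such that $Jn(2n^{-\kappa/2})^R\le N^{-c}/2$ for large $N$. Let $g$ be the product of the functions~\eqref{eq:g} over all tiles, with the decoders of Lemma~3. By Lemma~2(1), $F(\psi,g)\ge1-N^{-c}/2$.

Write $[\,\cdot\,]\in\{0,1\}$ for the residue mod $2$. Each tile contributes
\begin{equation}
\begin{aligned}
P&=\sum_jd_j\,[(Cz)_j]+\sum_i[(B^{\top}d)_i]\,\hat s_i,\\
E&=\frac12\ln\frac{1-\eta}{\eta}\,\sum_a[y_a+(A\hat s)_a].
\end{aligned}
\label{eq:PE}
\end{equation}
The three kinds of terms depend on at most $2$, $R+1$ and $3R+1$ parities of the spins in that tile. Lemma~4 applies with $T=O(Jmn)$ and $\Lambda\le4mn$. Since
\begin{equation}
T\Lambda=O(Jn^5)=O(N^{1-\varepsilon/6}),
\label{eq:size}
\end{equation}
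all size bounds hold for large $N$. The relative error in Lemma~4(3) changes the fidelity by $O(e^{-2N})$. \hfill$\square$

\textit{Proof of Theorem 2.}
Suppose a trainer succeeds with inverse-polynomial probability for infinitely many $N$. We solve a challenge $(A,y)$ of dimension $n$. Only polynomially many $N$ correspond to this $n$, so we may guess $N$.

Place $A$ in a uniformly random tile $j$, sample the other tiles, and run the trainer. Its input has the distribution of the ensemble and is independent of $j$, $s$ and $e$. We may assume that all tiles are good. Taking the largest allowed $R$ in Lemma~3 shows that each tile, and the whole system, has a decoder with negligible error $\delta$.

\emph{(a) Fidelity.}
Sample the checks of tile $j$ from $y$, using Lemma~1. For the other tiles, sample the sources and compute the checks. The resulting $z$ is distributed as $Mu$ with $u\sim\mu$, and $s$ is part of $u$. If $F(\psi,g)\ge N^{-c}$, Lemma~2(2) recovers $s$ with probability $\Omega(N^{-4c})$. This contradicts the Assumption.

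\emph{(b) Energy.}
Let $\psi_j$ be the ground state of tile $j$, and let $\Pi_j$ project that tile onto it. The unit gap gives $H\ge\sum_j(1-\Pi_j)$. Let $g_j^x$ be the function on tile $j$ obtained from $g$ by freezing all other spins to their values in $x$. Then
\begin{equation}
\frac{\braket{g|\Pi_j|g}}{\braket{g|g}}=\Ex_{x\sim|g|^2}\,F(\psi_j,g_j^x),
\end{equation}
where the zero function is assigned fidelity $0$.

If $\mathcal E(g)<N^{1-\varepsilon}\le J/4$, the average of this quantity over $j$ is at least $3/4$. With the trainer's sample in place of $x$, it is at least $1/2$. Hence $F(\psi_j,g_j^x)\ge1/4$ with probability at least $1/3$. Apply Lemma~2(2) to $g_j^x$, with checks sampled from $y$. This recovers $s$ with constant conditional probability, again contradicting the Assumption. \hfill$\square$

\section{Theorem: Hardness in every product basis}

We attach to each tile qubit a record of its value that can be read in any product basis.

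\textbf{Lemma 5.} \textit{(A basis-independent record)}
There are real four-qubit states $\phi_0,\phi_1$, with no vanishing computational-basis amplitude, and a constant $\rho<1$ such that in every product basis
\begin{equation}
\sum_{\omega\in\{0,1\}^4}|\phi_0(\omega)\phi_1(\omega)|\le\rho .
\label{eq:record}
\end{equation}

\textit{Proof.}
Take $\phi_0=\ket+^{\otimes4}$, whose outcomes are independent in every product basis. Let $\phi_1$ be the total singlet formed from spin triplets on qubits $(1,3)$ and $(2,4)$. By rotation invariance, its outcomes along axes $\mathbf n_1,\dots,\mathbf n_4$ have zero mean. Their correlations are $\frac13\mathbf n_i\cdot\mathbf n_j$ within a triplet and $-\frac23\mathbf n_i\cdot\mathbf n_j$ otherwise.

Four axes in $\mathbb R^3$ cannot be pairwise orthogonal, so these outcomes are never independent. The two distributions therefore differ, and the sum in Eq.~\eqref{eq:record} is below $1$. Compactness of the set of product bases gives $\rho<1$.

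This argument is unaffected by rotating each qubit of $\phi_1$. Under real rotations each amplitude is a nonzero trigonometric polynomial in the four angles. We fix angles, with rational sines and cosines, at which none of them vanishes. \hfill$\square$

\textit{Proof of Theorem 3.}
\emph{Construction.}
Let $\ell=\lceil\log^2N\rceil$. Encode every tile qubit into a block by
\begin{equation}
\ket b\mapsto\ket{\Phi_b}=\ket b\otimes\ket{\phi_b}^{\otimes\ell}.
\end{equation}
To do so, enlarge each cell to a square containing $O(\ell)$ idle qubits, and apply controlled gates that send $\phi_0$ to $\phi_1$. The tiles still fit. Conjugating $H$ by these gates gives commuting projectors of weight $O(\ell)$ and leaves the spectrum unchanged.

\emph{Expressibility.}
Encoding the function $g$ of Theorem~1 preserves its fidelity. It multiplies $g$ by $O(Jmn\ell)$ factors $\phi_b(\omega)$. Each is a fixed, real, nonvanishing function of five bits, of modulus at most $1$. Each thus adds one term to $P$ and one to $E$. Lemma~4 applies, and the bound~\eqref{eq:size} grows only by the factor $\ell$.

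\emph{Hardness.}
Let $\psi$ be the unencoded state of a set of tiles. Let $\Psi$ be its encoding, possibly together with idle qubits. We show how to turn a model $g$ for $\Psi$, in any given product basis, into a model $g'$ for $\psi$ in the computational basis.

Express each block in the given basis. Partition its outcomes into $\Omega_0=\{\omega:|\Phi_0(\omega)|\ge|\Phi_1(\omega)|\}$ and the complement $\Omega_1$. By Lemma~5,
\begin{equation}
\sum_{\omega\notin\Omega_b}|\Phi_b(\omega)|^2\le\sum_\omega|\Phi_0(\omega)\Phi_1(\omega)|\le\rho^\ell.
\end{equation}
Let $\widetilde\Phi_b$ be the normalized restriction of $\Phi_b$ to $\Omega_b$. The isometries $\ket b\mapsto\Phi_b$ and $\ket b\mapsto\widetilde\Phi_b$ differ by at most $2\rho^{\ell/2}$ in norm. Treat an idle qubit as a block with the single codeword $\widetilde\Phi_0=\ket+$. If $\widetilde V$ is the product of the modified isometries, then $\|\widetilde V\psi-\Psi\|\le2N\rho^{\ell/2}$, which is negligible.

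For every block $i$ and each of its values $b$, independently draw an outcome $\omega_i^b$ from $|\widetilde\Phi_{i,b}|^2$. Define
\begin{equation}
g'(x)=\frac{g(\omega_1^{x_1},\omega_2^{x_2},\dots)}{\prod_i\widetilde\Phi_{i,x_i}(\omega_i^{x_i})}.
\end{equation}
Direct summation gives $\Ex\,g'=\widetilde V^\dagger g$. The states $\widetilde V\ket x$ have disjoint supports, so also $\Ex\braket{g'|g'}\le\braket{g|g}$. By Cauchy--Schwarz,
\begin{equation}
|\braket{\widetilde V\psi|g}|^2=|\Ex\braket{\psi|g'}|^2\le\braket{g|g}\,\Ex\,F(\psi,g').
\end{equation}
Hence $\Ex\,F(\psi,g')\ge F(\Psi,g)$ up to a negligible error.

The conversion is efficient. Each $\Phi_b$ is a product of states on at most four qubits, so it can be evaluated and sampled, and $\widetilde\Phi_b$ is sampled by rejection. Omitting the normalization of $\widetilde\Phi_b$ and using polynomially many bits introduce only negligible errors.

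Thus if $F(\Psi,g)\ge F_0$ with $F_0$ inverse-polynomial, then $F(\psi,g')\ge F_0/3$ with probability at least $F_0/3$. Insert this conversion before the use of Lemma~2(2) in the proof of Theorem~2. For (a) apply it to the whole system, and for (b) apply it to the function $g_j^x$ on the encoded tile. \hfill$\square$

\section{Dense equations and small additive Walsh complexity}
\label{app:dense}

\textit{Dense equations.}
Let $\eta=1/(10\sqrt n)$. Following Alekhnovich~\cite{Alekhnovich}, assume that for uniform $A$ and every polynomial $m$, the pair $(A,As+e)$ is indistinguishable from uniform in quantum polynomial time. We give an ensemble for which the conclusions of Theorem~2 then hold. Except with negligible probability, its ground states have negligible infidelity with depth-$5$ $\tanh$ networks of polynomial width.

We plant a trapdoor in the manner of Ref.~\cite{KMP}. Let $R$ be the least odd integer above $\log^2n$. The matrix $A$ consists of a uniform block $A_0\in\F^{2n\times n}$ and one further row for each $i\le n$ and $l\le R$. That row is the $i$th unit vector plus $t_{il}^{\top}A_0$, where $t_{il}$ has independent bits of mean $\eta$. We use these matrices in the tiles.

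This $A$ is indistinguishable from uniform. Given a challenge $(A',y')$ with $2n$ rows, choose a random full-rank $A_0$ with $A_0^{\top}A'=0$. Then $A_0$ is negligibly far from uniform. The vector $y'^{\top}A_0$ is either uniform or equal to $t^{\top}A_0$ for a noise vector $t$. A hybrid argument covers all added rows.

Recovering $s$ is hard for uniform $A$ with $m\ge2n$ rows. Indeed, a uniform $y$ lies within distance $m/100$ of a codeword only with negligible probability, so a solver would be a distinguisher. Recovery is therefore hard for the planted $A$ as well.

Let $y^0,e^0$ be the parts of $y,e$ belonging to $A_0$. The votes are
\begin{equation}
y_{il}+t_{il}\cdot y^0=s_i+e_{il}+t_{il}\cdot e^0 .
\end{equation}
Except with negligible probability, $|e^0|\le4n\eta$. Given such an $e^0$, the votes are independently wrong with probability at most $\eta+4n\eta^2\le1/16$. Each majority then fails with probability at most $2^{-R}$. By Markov's inequality, the decoding error is negligible for all but a negligible fraction of the trapdoors. This and the hardness of recovery are all that the proof of Theorem~2 uses about $A$.

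For the network, three layers of threshold gates compute the parities of the spins, then the majorities, then the terms of Eq.~\eqref{eq:PE}. Bits needed later are passed along by single gates. Replace each gate by a $\tanh$ of gain $\Gamma$, and finish with Eq.~\eqref{eq:readout}. The errors before the last layer are $e^{-\Omega(\Gamma)}$, so the estimate of Lemma~4(3) is unchanged. There are four hidden layers, so $D=5$.

\textit{Proof of the Proposition.}
We may assume $W\ge1$ and $\delta\le1/2$. Let $\tau=\delta^2/W$, and let $f_<$ be the part of $f$ on modes with $|\widehat f(S)|<\tau$. Then
\begin{equation}
\|f_<\|_2^2=\langle f_<,f\rangle\le\tau\|h\|_W+\delta\|f_<\|_2,
\end{equation}
so $\|f_<\|_2\le2\delta$. Measuring $\psi$ in the $X$ basis returns $S$ with probability $|\widehat f(S)|^2$. Hence $Q=O(\tau^{-2}\log(1/\tau))$ measurements list all the other modes with probability at least $5/6$.

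Using the preparing circuit, Hadamard tests estimate every listed coefficient within $\delta/\sqrt Q$, in polynomial time and with probability at least $5/6$. The resulting expansion is within $3\delta$ of $f$. \hfill$\square$

\end{document}
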